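# Pooled testing with few pools per individual: a critical sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldridge measures a pooled testing scheme by its expected number of tests per infected individual found. He analyses a two-stage scheme that places each individual in $r$ pools and retests those whose pools are all positive. We compare it with all two-stage schemes that use at most $r$ pools and one individual retest per person. Tests have perfect specificity and sensitivity $u$, and the prevalence tends to zero with $r\ge2$ and $u$ fixed.

We show that there is a critical sensitivity $u_r\in(0,1)$. Below it, Aldridge's scheme is asymptotically optimal, including the constant. Above it, the scheme can be beaten by a constant factor. Double pooling is optimal for all $u\le0.7$, while for any $u>1/2$ the scheme is beaten once $r$ is large. The improvement never exceeds a factor of $\mathrm e$, and this is approached for perfect tests as $r\to\infty$.

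## I. Introduction

### A. The problem

A laboratory with many people to screen and few tests will want each test to uncover as many infections as it can. For this situation, Aldridge [1] proposed minimising the *expected number of tests per infected individual found* (ETI). His 'theoretical' model has since been solved to first order by McMorrow and Scarlett [7]. Here we study his 'practical' model, which has two stages and false negative results.

For this model, [1] analyses a doubly regular scheme, following [2], [3]. Each individual joins $r$ pools of equal size, and is retested alone if all $r$ are positive. The number $r$ is small, often $2$. No lower bound is given, so we ask: with the same $r$, how much better can any design and any retesting rule do?

The known lower bounds for two-stage testing, due to Mézard and Toninelli [4] and Aldridge [3], use the FKG inequality to count individuals whose status remains in doubt. They assume that all such individuals must be retested. Under the ETI criterion we may see the first-stage results and then abandon whomever we like, so those bounds do not apply. A limit on tests per individual was studied by Gandikota *et al.* [5] and Gebhard *et al.* [6], for exact recovery with perfect tests. The counting bound in [6] lies a factor of $\mathrm e$ below their algorithms in the sparser regimes, and our Theorem 1 is an analogue of that bound. To our knowledge, the sharp lower bounds and the improved schemes below are new.

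### B. The model

- The supply of individuals is unlimited. Each is infected independently with probability $p=1-q$.
- Each test independently *works* with probability $u\in(0,1]$ and is otherwise *broken*. It is positive exactly when it works and contains an infected sample.
- The first stage has $T$ pools, and each individual lies in at most $r$ of them. There is no other restriction on the design.
- From the first-stage outcomes $Y$ we choose any list $\mathcal L$, and test each of its members once, individually. An individual is *found* if this test is positive.

Write $M=\mathbb E|\mathcal L|$, and $F$ for the expected number of infected members of $\mathcal L$. Then
$$\mathrm{ETI}=\frac{T+M}{uF}.$$
Let $\mathrm{ETI}^*_r$ be the infimum over all schemes. By averaging, randomised schemes do no better than deterministic ones. Counting positive first-stage tests of single individuals as well would add at most $pT$ cases, which affects none of our results.

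With pools of size $s$, the scheme of [1, Theorem 1] has
$$\mathrm{ETI}=\frac{r/s+u^r\big(p+q(1-q^{s-1})^r\big)}{pu^{r+1}}.$$
This is exact when no two individuals share two pools. As $p\to0$, the best choice is $s\sim\rho/p$, giving an ETI asymptotic to $A_r$, where
$$\rho=\Big(\frac p{u^r}\Big)^{1/(r+1)},\qquad A_r=\frac{r+1}{u^{r+1}\rho}.$$
The possible improvement is measured by
$$\Gamma_r(u)=\limsup_{p\to0}\frac{A_r}{\mathrm{ETI}_r^*}\ \ge1 .$$
Thus $\Gamma_r(u)=1$ means that $\mathrm{ETI}^*_r\sim A_r$. Theorems 1–5 below combine to give the following.

**Main theorem.** *For each $r\ge2$, the function $\Gamma_r$ is nondecreasing and at most $\mathrm e$. There is a $u_r$ with $(10r)^{-3}\le u_r<1$ such that $\Gamma_r(u)=1$ for $u<u_r$ and $\Gamma_r(u)>1$ for $u>u_r$. Further,*
$$\Gamma_2(0.7)=1,\qquad \limsup_{r\to\infty}u_r\le\tfrac12,\qquad \lim_{r\to\infty}\Gamma_r(1)=\mathrm e .$$

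**Table I.** The improvement factor $\Gamma_r(u)$. Entries marked '?' are only known to lie in $[1,\mathrm e]$.

| | $u=0.6$ | $u=0.7$ | $u=0.8$ | $u=0.9$ | $u=1$ |
|---|---|---|---|---|---|
| $r=2$ | $1$ | $1$ | ? | ? | $>1$ |
| $r\to\infty$ | $\ge1.08$ | $\ge1.23$ | $\ge1.45$ | $\ge1.84$ | $\mathrm e$ |

## II. Results for all sensitivities

Let $\pi_i$ be the probability that individual $i$ is infected, given $Y$. The *value* of a first-stage design is
$$V(\theta)=\max_{\mathcal L}\,(\theta F-M)=\sum_i\mathbb E(\theta\pi_i-1)^+ .$$
Put $\theta_0=uA_r=(r+1)\rho^r/p$. If $V(\theta_0)\le(1+o(1))T$ uniformly over designs, then $\Gamma_r(u)=1$.

Write $\partial i$ for the set of pools containing $i$. For a set $S$ of pools, let $n_S$ be the number of individuals lying in all of them, and let $x_S=pn_S$. We ignore empty pools. With $\Lambda=\ln(1/p)$, call a design *tame* if every individual is in exactly $r$ pools and
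$$x_t\ge\rho/\Lambda\ \text{ for every pool }t,\qquad x_S\le\Lambda^{r+1}\rho^{|S|}\ \text{ for every }S\ne\emptyset .$$
We write $\tilde O(\rho)$ for $O(\rho\Lambda^C)$, with constants depending only on $r$ and $u$. Let $Y^i$ be the outcomes outside $\partial i$, and let $\mathcal C_i$ be the event that every pool of $i$ contains an infected individual.

**Lemma 1.** *Fix $u<1$, let $\theta$ be a fixed positive multiple of $\theta_0$, and let $p\to0$. Any design can be made tame by deleting individuals, while reducing $V(\theta)$ by at most $o(T)$, uniformly over designs. In a tame design, $\theta\pi_i>1$ only if all $r$ pools of $i$ are positive, and*
$$\mathbb E(\theta_0\pi_i-1)^+=\frac p\rho\,\mathbb E\big(r+1-\rho^{-r}\,\mathbb P(\mathcal C_i\mid Y^i)\big)^+ .\tag{1}$$

*Proof.* We begin with three observations.

(i) Deleting individuals cannot reduce $\mathbb E(\theta\pi_i-1)^+$ for those who remain. Indeed, the old outcomes can be simulated from the new: simulate the deleted individuals, and give a fresh Bernoulli($u$) outcome to each pool containing an infected one. Now use Jensen's inequality.

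(ii) Infecting one more individual multiplies the likelihood of any collection of outcomes by at least $(1-u)^r$. So, given those outcomes and everyone else's status, each individual is infected with probability at least $\hat p=p(1-u)^r$. Revealing individuals one at a time shows that the conditional law of the infected set dominates i.i.d. infection at prevalence $\hat p$.

(iii) Fix an outcome, and partition the positive pools of $i$ into sets $S_1,\dots,S_k$. Given the outcomes of all other pools, $i$ is infected with probability at most $p$. Given the same outcomes, by (ii) and Harris's inequality [12], the pools in $\bigcup_jS_j$ all contain infected individuals with probability at least $\prod_j(1-(1-\hat p)^{n_{S_j}})$. By Bayes' rule,
$$\pi_i=O\Big(p\Big/\prod_j\min\{1,x_{S_j}\}\Big).$$

Now repeatedly delete all members of any pool with $x_t<\rho/\Lambda$. At most $T\rho/(\Lambda p)$ individuals go, each contributing at most $\theta p$, so by (i) the loss is $o(T)$.

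In the resulting design, apply (iii), recalling that $\theta p=O(\rho^r)$. If $i$ has fewer than $r$ positive pools, then $\theta\pi_i=\tilde O(\rho)<1$. If $i$ has $r$ positive pools, but $x_S>\Lambda^{r+1}\rho^{|S|}$ for some nonempty $S\subseteq\partial i$, then $\theta\pi_i=O(\Lambda^{-2})<1$. So individuals with fewer than $r$ pools, or with such an $S$, contribute nothing. Delete them, and then remove small pools once more. The design is now tame.

The same use of (iii) gives the claim about positive pools. When all pools of $i$ are positive, $\pi_i=p/\mathbb P(\mathcal C_i\mid Y^i)$. This event has probability $u^r\mathbb P(\mathcal C_i\mid Y^i)$ given $Y^i$, and $u^r\rho^r=p/\rho$, so (1) follows. ∎

**Theorem 1.** *For every $r\ge2$, $\Gamma_r(u)$ is nondecreasing in $u$, and $\Gamma_r(u)\le\mathrm e$.*

*Proof.* Let $u<u'$ and $0<\gamma<\Gamma_r(u)$, and put $\theta=\theta_0/\gamma$. Along a sequence $p\to0$, there are designs with $V(\theta)/T$ bounded away from $1$ from above. By Lemma 1, there are then schemes with $T+M<\theta F$ that only retest individuals with $r$ positive pools.

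Put $\kappa=(u'/u)^r$. We adapt such a scheme to sensitivity $u'$ and prevalence $\kappa p$, for which $\rho$ is unchanged and $\theta_0$ becomes $\theta_0/\kappa$. Keep each individual with probability $1/\kappa$, and run the tests on those kept. If each positive outcome were then retained with probability $u/u'$, the result would have the original law. Retest a kept individual $i$ if the original rule lists $i$ when this thinning is applied only outside $\partial i$.

Sparing $\partial i$ multiplies the probability of listing $i$ by $\kappa$. Also, an individual who is not both kept and infected is kept with probability at most $1/\kappa$. So the new scheme has $F'=\kappa F$ and $M'\le M+\kappa F$. Hence $(T+M')/F'\le\theta/\kappa+1$, and $\Gamma_r(u')\ge\gamma$.

It remains to bound $\Gamma_r(1)$. Suppose there are $n$ individuals. Let $K$ and $K'$ be the infected individuals inside and outside $\mathcal L$. With $h$ the binary entropy in nats, subadditivity and concavity give
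$$H(K\mid K')\ge nh(p)-nh(p-F/n)\ge F\ln(q/p).$$
Let $Y_K$ be the set of pools meeting $K$. Together with $K'$, it determines $Y$ and hence $\mathcal L$. For $0<\delta\le1$ we have $h(z)\le z\ln(1/\delta)+\delta$, so
$$H(K\mid K')\le H(Y_K)+H(K\mid\mathcal L)\le(r+1)F\ln(1/\delta)+\delta(T+M).$$
Taking $\delta=\mathrm e(p/q)^{1/(r+1)}$ gives $\mathrm{ETI}\ge(r+1)/\delta\sim A_r/\mathrm e$. ∎

## III. Results for low sensitivity

We first treat double pooling. The idea is to compare two ways of computing how predictable a positive pool is from the other outcomes. This is a discrete form of the Georgii–Nguyen–Zessin identity for point processes [13].

**Theorem 2.** *For $r=2$ and fixed $u\le0.7$,*
$$\mathrm{ETI}^*_2\sim3u^{-7/3}p^{-1/3}\qquad\text{as }p\to0 .$$

*Proof.* By Theorem 1 and Lemma 1, we may take $u=0.7$ and a tame design. For a pool $a$, let $Y_{-a}$ be all the other outcomes, and put
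$$\xi_a=\frac{\mathbb P(Y_a=1\mid Y_{-a})}{u\,x_a(1-x_a)} .$$
Each member of $a$ has only one other pool, so the argument of (ii) applies with $\hat p=p(1-u)$. It gives $\xi_a\ge1-u=0.3$.

*Step 1: splitting the value between pools.* Let $\partial i=\{a,b\}$. Let $\alpha,\alpha'$ be the values of $\xi_a$ at $(Y^i,Y_b=0)$ and $(Y^i,Y_b=1)$ respectively. Define $\beta,\beta'$ from $\xi_b$ in the same way. Put
$$\kappa=(1-x_a)(1-x_b)\,\mathbb P(Y_a=Y_b=0\mid Y^i),$$
so that $\mathbb E(1-\kappa)=\tilde O(\rho)$. By the chain rule,
$$u^2\,\mathbb P(\mathcal C_i\mid Y^i)=\mathbb P(Y_a=Y_b=1\mid Y^i)\ge\kappa u^2x_ax_b\,\alpha\beta' ,$$
and likewise with $\alpha'\beta$. Taking the geometric mean,
$$\rho^{-2}\,\mathbb P(\mathcal C_i\mid Y^i)\ge\kappa W,\qquad W=\frac{x_ax_b}{\rho^2}\sqrt{\alpha\alpha'\beta\beta'} .$$
Let $\mathcal G=\{W<3\}$. Then
$$(3-\kappa W)^+\le(2-\ln W)\mathbf 1_{\mathcal G}+3(1-\kappa).$$
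We substitute this in (1) and collect the terms belonging to each pool:
$$V(\theta_0)\le\sum_a\frac{x_a}\rho\Big[f_a\Big(1-\ln\frac{x_a}\rho\Big)-\tfrac12\,\mathbb E(\ln\alpha+\ln\alpha';\mathcal G)+\tilde O(\rho)\Big].\tag{2}$$
In the term for $a$, the individual $i$ is a uniformly random member of $a$, and $f_a=\mathbb P(\mathcal G)$. We will show that
$$\mathbb E(\ln\alpha+\ln\alpha';\mathcal G)\ge2f_a\ln f_a-\tilde O(\rho).\tag{3}$$
With $z=f_ax_a/\rho$, each term of (2) is then at most $z(1-\ln z)+o(1)\le1+o(1)$, which proves the theorem.

*Step 2: counting positive pools in two ways.* Let $g(z)=(d-\ln z)^+$ for a constant $d$. Both $g(z)$ and $zg(z)$ are bounded on $z\ge0.3$. By the definition of $\xi_a$,
$$\mathbb E[Y_ag(\xi_a)]=ux_a(1-x_a)\,\mathbb E[\xi_ag(\xi_a)].$$
On the other hand, $a$ is positive if it works and contains exactly one infected individual $i$. The other pool of $i$ is then positive with probability $u$, independently of $Y^i$. Hence
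$$\mathbb E[Y_ag(\xi_a)]\ge ux_a\big[(1-u)\,\mathbb Eg(\alpha)+u\,\mathbb Eg(\alpha')-\tilde O(\rho)\big].$$
Finally, $\xi_a=\alpha$ unless $Y_b=1$, which has probability $\tilde O(\rho)$. Therefore
$$\mathbb Eg(\alpha')\le\mathbb E\Big[\frac{\alpha-0.3}{0.7}\,g(\alpha)\Big]+\tilde O(\rho).\tag{4}$$

*Step 3: proof of (3).* Suppose constants $c,d,v$ satisfy
$$(c-\ln z)^++\frac{z-0.3}{0.7}(d-\ln z)^+\le v\qquad\text{for all }z\ge0.3.\tag{5}$$
By (4), the left side of (3) is at least
$$f_a(c+d)-\mathbb E(c-\ln\alpha)^+-\mathbb E(d-\ln\alpha')^+\ge f_a(c+d)-v-\tilde O(\rho).$$
We use four choices.

| range of $f$ | $c$ | $d$ | $v$ |
|---|---|---|---|
| $[0,0.3]$ | $\ln0.3$ | $\ln0.3$ | $0$ |
| $[0.3,0.5]$ | $0.7+\ln0.3$ | $0.7$ | $0.7$ |
| $[0.5,0.8]$ | $1.13+\ln0.3$ | $1.05$ | $1.13$ |
| $[0.8,1]$ | $0.35$ | $1.4$ | $1.75$ |

In each row, $f(c+d)-v\ge2f\ln f$ holds at both ends of the range, and hence throughout it by convexity. It remains to check (5), which is trivial in the first row.

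For $z\ge\mathrm e^c$, we need $(z-0.3)(d-\ln z)\le0.7v$. The left side is concave. Its maxima in the last three rows are $0.49$, $0.787\ldots$ and $1.218\ldots$, at $z=1$, $z\approx1.32$ and $z\approx1.77$. These are at most $0.49$, $0.791$ and $1.225$, as required.

For $z\le\mathrm e^c$, we need
$$G(z):=(z+0.4)\ln z-d(z-0.3)\ge0.7(c-v).$$
The derivative $G'(z)=\ln z+1+0.4/z-d$ decreases up to $z=0.4$ and then increases, with $G'(0.4)>1.08-d$. In rows two and three, $G$ is therefore increasing, and equality holds at $z=0.3$. In row four, $G'(0.3)<0=G'(1)$. So the minimum is $G(1)=-0.98$, and again equality holds. ∎

For general $r$ we argue differently. Overlaps between pools can make the posterior probabilities fluctuate, which a retesting rule can exploit. They also give alternative explanations for positive pools. When $u$ is small, the second effect is the larger.

**Theorem 3.** *If $r\ge2$ and $u\le(10r)^{-3}$, then $\Gamma_r(u)=1$.*

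*Proof.* Take a tame design. Measure the overlap at individual $j$ by
$$w_j=\min\Big\{1,\ \max_{S\subseteq\partial j,\,|S|\ge2}\frac{x_S}{\prod_{t\in S}x_t}\Big\}.$$
Call $j$ *heavy* if $w_j=1$ and *light* otherwise. Let $\bar w_t$ be the average of $w_j$ over pool $t$.

Two independent random members of a pool share another pool with probability $\tilde O(\rho)$. Thus, for any fixed subset of a pool $t$, the number of its members whose other pools are all broken, divided by $n_t$, has variance $\tilde O(\rho)$. We call this the *variance bound*.

Fix $i$, with $\partial i=\{t_1,\dots,t_r\}$, and write $\Pi=\prod_kx_{t_k}$. We bound $\mathbb P(\mathcal C_i\mid Y^i)$ from below using two disjoint subevents of $\mathcal C_i$.

*Step 1: one infection explains several pools.* The first subevent is that $\mathcal C_i$ holds and some infected individual lies in at least two pools of $i$. This event is increasing. By (ii) and Harris's inequality, its probability given $Y^i$ is at least
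$$(1-o(1))(1-u)^{r^2}w_i\Pi\ \ge\ w_i\Pi/2 .$$

*Step 2: separate infections explain the pools.* Let $J_k$ be the members of $t_k$ lying in no other pool of $i$, so $|J_k|=(1-\tilde O(\rho))n_{t_k}$. The second subevent, $\mathcal D$, is that the pools of $i$ contain exactly $r$ infected individuals, one from each $J_k$.

Let $Z$ record which pools outside $\partial i$ work. A *stray* at a working pool $c\notin\partial i$ is a member of $c$ that lies in no pool of $i$ and whose other pools are all broken. Call $c$ *good* if it works and has at least $n_c/2$ strays. By the variance bound and Chebyshev's inequality, $c$ works without being good with probability $\tilde O(\rho)$.

Represent each infection as a Poisson count of mean $-\ln q\ge p$ being nonzero. At a good pool $c$, split the total count of the strays into independent Poisson variables $N_{c,1},\dots,N_{c,r}$, each of mean $x_c/2r$, and an independent remainder. At other pools, let the $N_{c,k}$ be auxiliary Poisson variables with the same means. These variables are independent of each other and of $Z$.

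Put $R_{c,k}=2rN_{c,k}/x_c$ if $c$ works, and $R_{c,k}=1$ otherwise. Then
$$\mathbb ER_{c,k}=1,\qquad\mathbb ER_{c,k}^2=1+2ru/x_c .$$
For light $j\in J_k$, put $U_j=\prod_{c\in\partial j\setminus t_k}R_{c,k}$. For heavy $j\in J_k$, let $U_j$ be the indicator that all of $\partial j\setminus t_k$ is broken. Define
$$\hat G_k=\frac1{n_{t_k}}\sum_{j\in J_k}U_j .$$
Let $G_k$ be the same sum, restricted to those $j$ whose working pools outside $\partial i$ are all good.

Let $\mathcal E$ be the event that nobody in a pool of $i$ is infected. On $\mathcal E$, infecting $j_1\in J_1,\dots,j_r\in J_r$ multiplies the probability of the configuration by $(p/q)^r\ge p^r$. Its effect on $Y^i$ is to make their working pools positive. If those pools are good, the same effect comes from adding $1$ to $N_{c,k}$ for each working $c\in\partial j_k\setminus t_k$. Now apply the Poisson identity $\mathbb E\psi(N+1)=\mathbb E[N\psi(N)]/\mathbb EN$ to each of these variables, and sum over $j_1,\dots,j_r$. For every $\varphi\ge0$, this gives
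$$\mathbb E[\varphi(Y^i);\mathcal D]\ge\Pi\;\mathbb E\Big[\varphi(Y^i)\,\mathbf 1_{\mathcal E}\prod_kG_k\Big].\tag{6}$$

Put $H_k=\max\{\hat G_k,1/2\}$. Since $U_j=1$ whenever the other pools of $j$ are broken, the variance bound gives $\mathbb P(\hat G_k<1/2)=\tilde O(\rho)$. Since $\mathbb E[U_j\mid Z]\le1$, we also have $\mathbb E(\hat G_k-G_k)=\tilde O(\rho)$. Given $Z$, the pairs $(G_k,H_k)$ are independent, with $\mathbb E[G_k\mid Z]\le1$ and $\mathbb E[H_k\mid Z]\le3/2$. The event $\mathcal E$ is independent of them and has probability $1-\tilde O(\rho)$. Therefore
$$\mathbb E\Big[\prod_kH_k-\mathbf 1_{\mathcal E}\prod_kG_k\Big]=\tilde O(\rho).$$

Combine (1), Step 1, (6) and Jensen's inequality. With $W=\rho^{-r}\Pi\,(\prod_kH_k+w_i/2)$,
$$\mathbb E(\theta_0\pi_i-1)^+\le\frac p\rho\big[\mathbb E(r+1-W)^++\tilde O(\rho)\big].$$
Two uses of the AM–GM inequality give
$$(r+1-W)^+\le rW^{-1/r}\le\sum_k\frac{\rho}{x_{t_k}H_k}\Big(1+\frac{w_i}{2\prod_lH_l}\Big)^{-1/r}.\tag{7}$$

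*Step 3: comparing the two effects.* Write $t=t_k$. For light $j,j'\in J_k$,
$$\operatorname{Cov}(U_j,U_{j'})=\sum_{\emptyset\ne B\subseteq(\partial j\cap\partial j')\setminus t}\ \prod_{c\in B}\frac{2ru}{x_c}.$$
At most a fraction $x_{B\cup t}/x_t$ of the members of $t$ lie in all the pools of $B$. So summing over light $j'$ and dividing by $n_t$ gives at most
$$w_j\big((1+2ru)^{r-1}-1\big)\le3r^2uw_j .$$
The heavy part of $\hat G_k$ has variance $o(1)$. Hence
$$\operatorname{Var}\hat G_k\le3r^2u\bar w_t+o(1),\qquad0\le1-\mathbb E\hat G_k\le ru\bar w_t+o(1).$$
Since $1/H_k\le1+(1-\hat G_k)+2(1-\hat G_k)^2$, we get
$$\mathbb E[1/H_k]\le1+9r^2u\bar w_t+o(1).$$

Both $H_k$ and $\prod_lH_l$ have mean at most $1+o(1)$. By Markov's inequality, both are at most $3$ with probability at least $1/3-o(1)$. On this event, the last factor in (7) is at most $(1+w_i/6)^{-1/r}\le1-w_i/7r$. So the $k$th term of (7) has expectation at most
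$$\frac\rho{x_t}\Big[1+9r^2u\bar w_t-\frac{w_i}{70r}+o(1)\Big].$$
Summing over all individuals, and using $p/x_t=1/n_t$,
$$V(\theta_0)\le\sum_t\Big[1+\Big(9r^2u-\frac1{70r}\Big)\bar w_t+o(1)\Big]\le(1+o(1))T.\qquad∎$$

## IV. Results for high sensitivity

Our first improved scheme groups individuals into *cells* that share all their pools. The infected cells then form a nearly perfect matching of the positive pools. Recovering it is a planted matching problem, as studied in [8] for graphs and [9], [10] for hypergraphs. The first-moment and alternating-path arguments below are standard in that setting. We give them because our matching is imperfect.

**Theorem 4.** *We have $\lim_{u\uparrow1}\Gamma_2(u)\ge1.002$. For $r\ge3$,*
$$\lim_{u\uparrow1}\Gamma_r(u)\ge\big(\mathrm e^{r-1}/1.2\big)^{1/(r+1)} .$$

For example, with three pools per individual, the factor is at least $1.57$.

*Proof.* Fix $c>0$. Use cells of size $b=\lceil(cp)^{-1/(r+1)}\rceil$, and call a cell infected if it contains an infected individual. This has probability $p_b=1-q^b$. Put $x=(cp_b)^{1/r}$, so $x\sim1/b$ as $p\to0$.

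Take $r$ classes of $m$ pools, and $\nu=\lceil xm/p_b\rceil$ cells. Each cell joins one uniformly random pool from each class. We let $m\to\infty$ with $p$ fixed. The number $k$ of infected cells then satisfies $k/m\to x$ and $\nu k^{r-1}/m^r\to c$ in probability.

A cell is a *candidate* if all its pools are positive. Choose a largest set $\mathcal M$ of candidates with pairwise disjoint pools, and retest all their members. Each class has at most $k$ positive pools, so $|\mathcal M|\le k$. The expected total number of tests is thus at most $(r+1+o(1))b\,\mathbb Ek$. If $\mathcal M$ contains an expected fraction $\phi$ of the infected cells, then
$$\Gamma_r(u)\ge\phi\,c^{1/(r+1)}.$$

Let $\mathcal M_0$ be the infected candidates that share no pool with another infected cell. Given $\eta>0$, for $u$ near $1$ and $p$ small, with high probability $|\mathcal M|\ge|\mathcal M_0|\ge(1-\eta)k$. Note that the pools chosen by uninfected cells are independent of the outcomes.

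*The case $r\ge3$.* Take $c=\mathrm e^{r-1}/1.2$. We count matchings of at least $(1-\eta)k$ candidates in which $\ell=ak$ cells are uninfected. Such a matching has between $k-\ell-\eta k$ and $k-\ell$ infected cells, which leave at most $\ell+\eta k$ positive pools in each class. Write $o_\eta(1)$ for terms that vanish as $m\to\infty$ and then $\eta\to0$, uniformly in $a$. The expected count is at most
$$\mathrm e^{k(h(a)+o_\eta(1))}\,\frac{\nu^\ell}{\ell!}\Big(\frac{\ell!}{m^\ell}\Big)^r=\exp k\big[h(a)+a\ln c+(r-1)a\ln(a/\mathrm e)+o_\eta(1)\big].$$
Apart from the error term, the bracket is at most $a(\psi(a)-\ln1.2)$, where
$$\psi(a)=\ln a-\frac{1-a}{a}\ln(1-a).$$
The function $\psi$ is largest where $-\ln(1-a)=2a$. There $a\approx0.797$ and $\psi(a)<0.18<\ln1.2$. So for any $\delta>0$ and small enough $\eta$, with high probability there is no such matching with $a\ge\delta$. Thus $\phi\to1$ as $\eta\to0$.

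*The case $r=2$.* Take $c=1.01$. Form a directed graph on $\mathcal M_0$. It has an arc from one cell to another for each uninfected cell joining the first pool of the former to the second pool of the latter. This is a random directed graph of mean degree at most $c+o(1)$.

The symmetric difference of $\mathcal M$ and $\mathcal M_0$ consists of alternating cycles and at most $2\eta k$ alternating paths. It uses at most $\eta k$ infected cells outside $\mathcal M_0$. Fix $L$. All but $O(L\eta k)$ cells of $\mathcal M_0\setminus\mathcal M$ therefore lie on a directed cycle of length at most $2L$, or at the middle of a directed path of length $2L$.

The expected number of cells of the first kind is $O(1)$. Exploring forwards and backwards, the expected fraction of the second kind is at most $\beta_L^2+o(1)$. Here $\beta_L$ is the probability that a Poisson($c$) branching process reaches generation $L$. Its limit $\beta$ solves $-\ln(1-\beta)=c\beta$, so $\beta\le2(c-1)$. Letting $\eta\to0$ and then $L\to\infty$ gives $\phi\ge0.9996$ in the limit, and $0.9996\times1.01^{1/3}>1.002$. ∎

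Our second scheme tolerates many false negatives. It adapts Cover's superposition coding [11]. Each individual's pools are drawn from one of several large random sets of pools, which we call *clouds*. An infected individual with only about $ur$ positive pools is not found. However, their cloud can still be identified, and this helps to explain those positive pools away.

**Theorem 5.** *Let $u\in(0,1]$ and $\mu>0$, and let $N$ be Poisson with mean $\mu$. Put*
$$R=u\,\mathbb E\ln\frac{N+1}\mu,\qquad g_n=n(u+R)-\mathbb E\Big[uN\ln\Big(1+\frac nN\Big)+\ln\frac{N+n}\mu\Big],$$
*where $N\ln(1+n/N)=0$ if $N=0$. Then*
$$\liminf_{r\to\infty}\Gamma_r(u)\ge\exp\Big(\min_{n\ge1}g_n\Big).$$
*In particular, this lower limit exceeds $1$ for every $u>1/2$, and $\Gamma_r(1)\to\mathrm e$.*

*Proof.* Note that $R=u\,\mathbb E[N\ln(N/\mu)]/\mu>0$. Fix a small $\varepsilon\in(0,R)$, and put
$$R'=R-\varepsilon,\qquad\gamma=\min_{n\ge1}(g_n-\varepsilon n)-\varepsilon .$$
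We will choose a large $\lambda$, then a large $r$, and then let $p\to0$. Put $\delta=\mu/\lambda$.

*Step 1: the design.* Take $m=\lceil\lambda r\mathrm e^{-\gamma}/\rho\rceil$ pools and $Q=\lceil\mathrm e^{rR'}\rceil$ clouds. The *type* of a pool is the set of clouds containing it. Choose the types in the proportions that would arise, asymptotically, if each cloud contained each pool independently with probability $\delta$.

For each cloud and each set of $r$ of its pools, place $b$ individuals in exactly those pools. Choose $b$ to make the total number of individuals asymptotic to $\lambda/p$. This is possible because it needs $b$ of order $\rho^r/p\to\infty$. Retest $i$ if $\pi_i\ge p/(2\rho^r)$, so that $M\le2F\rho^r/p$.

As $p\to0$, the number of infected individuals becomes Poisson($\lambda$). Each has a uniformly random cloud and $r$ uniformly random pools within it, and two of them share a pool with probability $O(1/m)$. Identify an outcome with its set $y$ of positive pools. For fixed types, $m^{|y|}\,\mathbb P(Y=y)\to f(y)$, where
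$$f(y)=\sum_k\frac{\mathrm e^{-\lambda}\lambda^k}{k!\,Q^k}\sum_{C_1,\dots,C_k}\ \sum_{\sigma:y\to[k]}\ \prod_{j=1}^k(r)_{s_j}u^{s_j}(1-u)^{r-s_j}\prod_{t\in y}\frac{\mathbf 1(t\in C_{\sigma(t)})}\delta .$$
Here the $C_j$ run over the clouds, $s_j=|\sigma^{-1}(j)|$, and $(r)_s$ is the falling factorial.

Choose $i$ uniformly, and condition on $i$ being infected with all $r$ pools working. Write $Y=Y'\cup\partial i$, with $Y'$ the other positive pools. We will show that, in the limit $p\to0$, with probability at least $1-\varepsilon$,
$$f(Y)/f(Y')\le(\lambda ru)^r\mathrm e^{-r\gamma}.\tag{8}$$
When (8) holds,
$$\pi_i\ge(1-o(1))\,pu^rm^r\frac{f(Y')}{f(Y)}\ge(1-o(1))\frac p{\rho^r},$$
so $i$ is retested. Hence $F\ge(1-\varepsilon-o(1))\lambda u^r$, and
$$\Gamma_r(u)\ge\frac{r+1}{r\mathrm e^{-\gamma}/(1-\varepsilon)+2}.$$
Since $g_n$ grows linearly in $n$, letting $r\to\infty$ and then $\varepsilon\to0$ proves the stated bound.

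*Step 2: estimating $f$.* Let $K$ be the number of other infected individuals. For large $\lambda$, we have $|K-\lambda|\le\lambda^{2/3}$ with probability at least $1-\varepsilon/2$. Fix such a $K$ and let $r\to\infty$. With high probability, the $K+1$ *true* clouds are distinct. Let $B_0(t)$ indicate that pool $t$ is in the cloud of $i$, and let $B_1(t),\dots,B_K(t)$ do the same for the others. Put $S=B_1+\dots+B_K$.

A sample from a density $f_1$ satisfies $f_1<\tau f_2$ with probability at most $\tau$, for any other density $f_2$. Compare the law of $Y'$ given the true clouds with a Poisson process of intensity $ruS/\delta$, taking $\tau=\mathrm e^{-\sqrt r}$. With high probability,
$$f(Y')\ge\mathrm e^{-o(r)}\,\mathrm e^{-rK(u+R')}\prod_{t\in Y'}\frac{ruS(t)}\delta .\tag{9}$$

In the other direction, a binomial variable is one of two independent Poisson variables conditioned on their sum. This gives
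$$(r)_su^s(1-u)^{r-s}\le\mathrm e\sqrt r\,\mathrm e^{-ru}(ru)^s,$$
after which the sum over $\sigma$ factorises over $t$. Suppose $(C_1,\dots,C_k)$ uses the $j$th true cloud $n_j$ times, for $0\le j\le K$, and other clouds $n_*$ times. Average over the membership of the pools of $Y$ in those other clouds. These memberships are independent across pools, so $\sum_j\mathbf 1(t\in C_j)$ is replaced by
$$S'(t)=\delta n_*+\sum_{j=0}^Kn_jB_j(t).$$
There are $(K+2)^k$ patterns of true and other clouds, and $\sum_k((K+2)\lambda\mathrm e\sqrt r)^k/k!=\mathrm e^{o(r)}$. By Markov's inequality, with high probability,
$$f(Y)\le\mathrm e^{o(r)}\sup_{\mathbf n}\ \mathrm e^{-run_*-r(u+R')\sum_jn_j}\prod_{t\in Y}\frac{ruS'(t)}\delta .\tag{10}$$

Now regard $B_0,\dots,B_K$ as independent Bernoulli($\delta$) variables. By the law of large numbers, the number of pools of $Y'$ with membership vector $B$ is $r[(u/\delta)S(B)\mathbb P(B)+o(1)]$. The pools of $i$ have membership vectors distributed as $B$ given $B_0=1$. Only boundedly many $\mathbf n$ matter in (10), because its exponent has a linear penalty and a logarithmic gain.

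Write $\Delta(a,z)=a\ln(a/z)-a+z$. From (9) and (10), with high probability,
$$\frac1r\ln\frac{f(Y)}{(\lambda ru)^rf(Y')}\le\sup_{\mathbf n}\Phi(\mathbf n)+o(1),$$
where
$$\Phi(\mathbf n)=-\frac u\delta\,\mathbb E\Delta(S,S')+\mathbb E\Big[\ln\frac{S'}\mu\Bigm|B_0=1\Big]-R'\Big(\sum_{j=0}^Kn_j-K\Big).$$
To prove (8), it now suffices to show that
$$\limsup_{\lambda\to\infty}\ \sup_{K,\mathbf n}\Phi(\mathbf n)\le\max_{n\ge1}(\varepsilon n-g_n).\tag{11}$$

*Step 3: proof of (11).* Suppose $\ell$ of $n_1,\dots,n_K$ are zero. Let $S_\ell$ be $S$ with the corresponding $B_j$ replaced by their mean $\delta$. Since $S'$ does not depend on those $B_j$,
$$\mathbb E\Delta(S,S')=\chi(\ell)+\mathbb E\Delta(S_\ell,S'),\qquad\chi(\ell)=\mathbb E[S\ln S]-\mathbb E[S_\ell\ln S_\ell].$$

The function $\chi$ is concave. To see this, put $\omega(z)=z\ln z$. The map $s\mapsto\mathbb E\omega(s+B_1)-\omega(s+\delta)$ is convex, because $\omega''$ is convex. The increment $\chi(\ell+1)-\chi(\ell)$ is the mean of this map at $s=\mathrm{Bin}(K-\ell-1,\delta)+\delta\ell$, a variable that decreases in convex order as $\ell$ grows.

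Hence $\chi(\ell)\ge\ell\chi(K)/K$. Also $u\chi(K)/(\delta K)\to R$ as $\lambda\to\infty$. So $(u/\delta)\chi(\ell)\ge\ell(R-\varepsilon/2)$ for large $\lambda$.

Put $S''=S'-n_0B_0$. Conditioning on $B_0$, and using $\sum_jn_j-K\ge n_0-\ell$, we get
$$\Phi\le-\frac{\varepsilon\ell}2-R'n_0-u\Big(\frac1\delta-1\Big)\mathbb E\Delta(S_\ell,S'')+\mathbb E\Big[\ln\frac{S''+n_0}\mu-u\Delta(S_\ell,S''+n_0)\Big].$$
Because $\Delta(a,z)\ge z/2-a\ln2$, the last integrand is at most a constant plus $S_\ell$.

Take any sequence with $\lambda\to\infty$ along which $\Phi$ is bounded below. Then $\ell$ and $n_0$ are bounded, and $\mathbb E\Delta(S_\ell,S'')\to0$. Since $\Delta(a,z)\ge(\sqrt a-\sqrt z)^2$, the pair $(S_\ell,S'')$ converges in law to $(N,N)$. Pass to a subsequence with $n_0=n$ constant. The $S_\ell$ are uniformly integrable and the integrand is upper semicontinuous, so Fatou's lemma gives
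$$\limsup\Phi\le-R'n+\mathbb E\Big[\ln\frac{N+n}\mu-u\Delta(N,N+n)\Big].$$
This equals $\varepsilon n-g_n$ for $n\ge1$, and $-\infty$ for $n=0$. That proves (11).

*Step 4: evaluating the bound.* The increments
$$g_{n+1}-g_n=u+R-\mathbb E\Big[(uN+1)\ln\Big(1+\frac1{N+n}\Big)\Big]$$
increase with $n$, and are at least $R-(1-u)\,\mathbb E[1/(N+1)]$. As $\mu\to\infty$, Taylor expansion gives
$$g_1=\frac{2u-1}{2\mu}+O(\mu^{-2}),\qquad g_2-g_1=\frac{2u-1}\mu+O(\mu^{-2}).$$
So $\min_ng_n>0$ when $u>1/2$ and $\mu$ is large.

For $u=1$, the increments are positive, and $g_1=1-\mathbb E[N\ln(1+1/N)]\to1$ as $\mu\to0$. With Theorem 1, this gives $\Gamma_r(1)\to\mathrm e$. ∎

The bounds in the last row of Table I for $u=0.6,0.7,0.8,0.9$ come from $\mu=1,0.7,0.4,0.2$ respectively. In each case $R>(1-u)\,\mathbb E[1/(N+1)]$, so the minimum is $g_1$. Its values are $0.086$, $0.207$, $0.376$ and $0.610$, rounded down.

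The main theorem follows on setting $u_r=\sup\{u:\Gamma_r(u)=1\}$. Theorem 1 makes this a threshold, Theorems 2 and 3 bound it below, and Theorems 4 and 5 bound it above.

We have not determined $u_r$ exactly, nor $\Gamma_r(u)$ above the threshold. In particular, we do not know whether $u_r$ stays bounded away from $0$ as $r$ grows. The improved schemes are asymptotic constructions, and we make no claim for them at the prevalences tabulated in [1].
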